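# The Convergence Exponent of $\ell_p$ Norm Minimization in Convex Vector Optimization Can Depend on $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex vector optimization problem with $q$ objectives, the norm-minimization outer approximation algorithm has error $O(k^{2/(1-q)})$ after $k$ cuts, whichever $\ell_p$ norm with $1<p<\infty$ it uses. We ask whether the actual rate on a fixed problem is also independent of $p$. From four objectives on, it need not be. For every $q\ge4$ and every nonempty open set $\Omega\subseteq(1,\infty)$, we construct one problem on which the error is $\Theta(k^{-2/\lfloor q/2\rfloor})$ for $p\in\Omega$ and $\Theta(k^{-2})$ for all other $p$. Any two values of $p$ can be separated, in either order, by a second-order cone problem. We also prove that the exponents of two $\ell_p$ norms never differ by a factor larger than $\lfloor q/2\rfloor$. The construction is therefore extremal, and the exponent is independent of $p$ on every problem exactly when $q\le3$.

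## 1. Introduction

An outer approximation algorithm for a convex vector optimization problem (CVOP) encloses a compact slice $A$ of the upper image in polytopes $P_0\supseteq P_1\supseteq\cdots$. Its progress is measured by the Hausdorff distance $\delta_H(P_k,A)$. The algorithm of Ararat, Ulus and Umer [4, 5] takes a vertex of $P_k$ farthest from $A$, projects it onto $A$, and adds the supporting halfspace determined by the projection. The user chooses the norm.

Alshahrani [1] showed that the bound $\delta_H(P_k,A)=O(k^{2/(1-q)})$, proved in [5] for the Euclidean norm, holds for every $\ell_p$ norm with $1<p<\infty$. The experiments in [1], which have two or three objectives, suggest something stronger: on each test problem, the fitted exponents are nearly the same for all $p$. That paper concludes that the choice of $p$ matters only for the constants.

A common upper bound does not decide this, because many problems are solved faster than the bound requires. We therefore ask whether two $\ell_p$ norms can produce different exponents *on the same problem*, and if so, by how much and for which sets of $p$.

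*Main result* (Theorems 10 and 12). *Let $q\ge4$ and let $\Omega\subseteq(1,\infty)$ be nonempty and open. There is a CVOP with $q$ linear objectives and ordering cone $\mathbb R^q_+$ on which the $\ell_p$ algorithm satisfies*
$$
\delta_H(P_k,A)=\begin{cases}\Theta\big(k^{-2/\lfloor q/2\rfloor}\big),&p\in\Omega,\\ \Theta\big(k^{-2}\big),&p\in(1,\infty)\setminus\Omega.\end{cases}
$$
*On any CVOP with $q\ge2$ objectives, the exponents of two $\ell_p$ norms differ by at most the factor $\lfloor q/2\rfloor$.*

For instance, any prescribed $\ell_p$ norm can be the only fast one. The Euclidean norm can be slow while all $p$ with $|p-2|\ge10^{-3}$ are fast. The fast values of $p$ can form a Cantor set.

The Pareto front in our construction consists of $m=\lfloor q/2\rfloor$ nearly parallel sheets, each curved in one direction. The algorithm refines each sheet by approximate bisection, so the errors on that sheet decrease in steps of about a factor $4$. Where the sheets meet, a point that violates all of them equally is slightly farther from $A$ than a point that violates only one. If the $m$ sequences of errors are aligned, the farthest-vertex rule must work through all $m$-tuples of bisection intervals. If they are interlaced, it treats the sheets one at a time. We let the alignment be decided by the landing point of a single projection, which moves with $p$.

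### 1.1 Related Work

The algorithm descends from those of Benson [6] and of Löhne, Rudloff and Ulus [13]. Its convergence analysis in [5] builds on the theory of adaptive polyhedral approximation [11, 14]. The exponent $2/(q-1)$ was extended to $\ell_p$ norms in [1], to fixed and adaptive inner-product norms in [2], and to batches of cuts in [3]. These are all upper bounds in which the norm enters through a constant, and our results are consistent with them. We know of no earlier example in which the choice of $p$ changes the exponent.

Analyses of individual instances exist in the plane. Kamenev [12] studied the approximation of nonsmooth convex disks. Daskalakis, Diakonikolas and Yannakakis [8] proved that the chord algorithm is within a logarithmic factor of optimal on every instance. The case $q=2$ of Theorem 12 is in the same spirit. Our proof of that theorem uses familiar devices: a geometric grid, as in Papadimitriou and Yannakakis [16], and a decomposition into flag simplices with a polylogarithmic cost for each, as in Vernicos and Walsh [18].

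The slow runs spend most of their time on cuts that aggregate several constraints. That aggregated cuts can be much weaker than separate ones is well known in stochastic and mixed-integer programming [7, 9, 17]. There, aggregation is a choice of formulation or method. Here both are fixed, and the value of $p$ determines whether aggregation occurs.

### 1.2 Contributions

1. We realize every nonempty open subset of $(1,\infty)$ as the set of slow norms of a single problem, with matching upper and lower bounds in both regimes (Theorem 10).
2. We obtain the same separation, for any compact set of slow norms, on a second-order cone problem (Corollary 11).
3. We prove that the ratio $\lfloor q/2\rfloor$ cannot be exceeded, so that four objectives are necessary (Theorem 12).

The main tool is Lemma 6. It shows that on our problems the non-aggregated cuts follow $m$ independent one-dimensional processes exactly, whatever aggregated cuts are made in between.

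### 1.3 Organization

Section 2 fixes the setting. Section 3 constructs the problems and analyzes their cuts. Section 4 proves the main results, and Section 5 lists open questions.

## 2. Preliminaries

### 2.1 Convex Vector Optimization

We use the setting of [1, 5]. A continuous $C$-convex map $\Gamma$ with values in $\mathbb R^q$ is minimized over a compact convex set $X$ with nonempty interior. The ordering cone $C$ is polyhedral, pointed and solid. The upper image and its slice are
$$
\mathcal P=\Gamma(X)+C,\qquad A=\mathcal P\cap S,\qquad S=\{y:\langle\bar w,y\rangle\le\gamma\},
$$
where $\bar w\in\operatorname{int}C^+$ and $\Gamma(X)\subset\operatorname{int}S$. As in [5], $P_0$ is the intersection of $S$ with the supporting halfspaces of $\mathcal P$ whose inner normals span the extreme rays of the dual cone $C^+$.

### 2.2 $\ell_p$ Norms and Duality

Throughout, $1<p<\infty$ and $r=p/(p-1)$, and $\operatorname{dist}$ denotes the $\ell_p$ distance. Inequalities and powers of vectors are componentwise. If $w>0$ is a positive multiple of $\nabla\|z\|_p$, then
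$$
z=\|z\|_p\,\frac{w^{r-1}}{\|w\|_r^{r-1}},\qquad \langle w,z\rangle=\|w\|_r\|z\|_p. \tag{1}
$$
If an affine function $G$ with gradient $-w\neq0$ is nonpositive on $A$, Hölder's inequality gives
$$
\operatorname{dist}(v,A)\ge G(v)/\|w\|_r\qquad(v\in\mathbb R^q). \tag{2}
$$

### 2.3 The Algorithm and Its Exponent

At step $k\ge0$, the algorithm chooses a vertex $v^k$ of $P_k$ that maximizes $\operatorname{dist}(\cdot,A)$. It computes the projection $y^k$ of $v^k$ onto $A$ and the gradient $w^k$ of $\|\cdot\|_p$ at $y^k-v^k$, and sets
$$
P_{k+1}=P_k\cap\{y:\langle w^k,y-y^k\rangle\ge0\}.
$$
A *run* is any resulting sequence, with ties broken arbitrarily. Since the distance function is convex,
$$
h_k:=\delta_H(P_k,A)=\max_{v\in P_k}\operatorname{dist}(v,A)=\|y^k-v^k\|_p .
$$
The sequence $(h_k)$ is nonincreasing and tends to zero [5]. If it reaches zero, the run stops and all later terms are zero.

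The *exponent* of a run is $\sup\{\alpha:h_k=O(k^{-\alpha})\}\in(0,\infty]$. Measuring the errors of the same polytopes in another norm does not change it.

## 3. Geometric Lemmas

In this section $q\ge4$, $m=\lfloor q/2\rfloor$ and $\theta=1/(100m)$. The number $\delta>0$ is sufficiently small in terms of $q$ alone. In the estimates below, constants in $O(\cdot)$ depend only on $q$; in particular, they do not depend on $\delta$ or $p$. Bounds on derivatives apply to both one-sided derivatives.

### 3.1 A Family of Problems

Write $y=(s_1,x_1,\dots,s_m,x_m)$, with one more coordinate $s_0$ when $q$ is odd. For even $q$, put $s_0=0$. Define vectors $b,n_i$ and linear forms $u_i$, for $1\le i\le m$, by
$$
\langle b,y\rangle=s_0+\sum_{j=1}^m(s_j+2x_j),\qquad
\langle n_i,y\rangle=\langle b,y\rangle-\theta s_i,\qquad
u_i(y)=\langle b,y\rangle-s_i-2x_i .
$$
Set
$$
R_j=R_j(r)=\big\|\tfrac1j(n_1+\dots+n_j)\big\|_r .
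$$
By symmetry and strict convexity, the average of any $j$ of the $n_i$ is the unique point of least norm in their convex hull, and its norm is $R_j$.

The *nodes* are $0$ and the numbers $2^{-j}\delta$, $j\ge0$. Let $L$ be the piecewise linear interpolant of $a\mapsto a(2\delta-a)$ at the nodes. We add small bumps to $L$.

**Definition 1** (Switch). A *switch* consists of *data*
$$
\nu\in(0,\tfrac14),\qquad \omega\in\{4^{-1},4^{-2},\dots\},\qquad \xi\in(0,1),
$$
and a *scale* $\sigma\in(0,\nu]$ such that $8\sigma$ is a node. Its *host* is the interval $[4\sigma,8\sigma]$. On the host we use the coordinate $t\in[-1,3]$ given by $a=\sigma(5+t)$, and we write $[\![t,t']\!]$ for intervals in this coordinate.

The *arc* of type $i$ is $[\![0,T_i]\!]$, where $T_i=2^{i/m}\in(1,2]$. On the arc, put
$$
D_i=\sigma^3+\sigma^4\big(\xi t-\tfrac12\omega t^2\big),\qquad K_i=\tfrac12\omega\sigma^4\,t(T_i-t).
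$$
Extend $K_i$ by zero. Extend $D_i$ continuously, so that it is affine on $[\![-1,0]\!]$ and on $[\![T_i,3]\!]$ and vanishes outside the interior of the host.

Take a nonempty, finite or countable family of switches with disjoint hosts, indexed by $l$. Define on $[0,\delta]$
$$
B_i=L+\sum_lD_{il},\qquad L_i=B_i-\sum_lK_{il},\qquad N_i=\tfrac14L_i+\sum_l\nu_lK_{il}.
$$
The function $L_i$ is nonnegative and piecewise linear. On a given host, these functions do not depend on the other switches. Put $\nu(a)=\nu_l$ on the $l$-th host and $\nu(a)=1/4$ elsewhere. Then $a\le8\nu(a)$ for all $a\in[0,\delta]$.

**Lemma 1** (Concavity). *Let $0\le u\le2$.*

*(i) The functions $L_i$, $N_i$ and $B_i-uN_i$ are concave. If $B_i-uN_i$ is affine on an interval, then so are $B_i$ and $N_i$.*

*(ii) We have $B_i(0)=N_i(0)=0$, $\ \delta/4\le B_i'\le2\delta$ and $0\le N_i'\le\delta/2$. On a host, $B_i'=2\delta+O(\sigma)$ and $N_i'=\delta/2+O(\sigma)$.*

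*Proof.* Between the nodes $\eta$ and $2\eta$, the slope of $L$ is $2\delta-3\eta$. It therefore drops by $3\eta/2$ at an interior node $\eta$. The slopes of $D_i$ on the three parts of its host are
$$
\sigma^2,\qquad O(\sigma^3),\qquad -\frac{\sigma^2}{3-T_i}+O(\sigma^3),
$$
and $K_i'=O(\sigma^3)$. This gives (ii).

These slopes also show that $\mu L_i+\sum_l\mu_lK_{il}$ is concave whenever $\mu\in[1/4,1]$ and $\mu_l\in[0,1]$, with a strict drop in slope at every interior node and at both ends of every arc. If all $\mu_l$ are positive, it is strictly concave on the arcs. An interval on which it is affine then has no node or arc point in its interior. This gives (i). ∎

For $1\le i\le m$ and $a\in[0,\delta]$, consider the affine functions
$$
g_{i,a}(y)=1-\langle n_i,y\rangle-ax_i+B_i(a)-N_i(a)\,u_i(y). \tag{3}
$$
Their inner normals $n_i(a)=-\nabla g_{i,a}$ are given by
$$
\langle n_i(a),y\rangle=(1-\theta)s_i+(2+a)x_i+\big(1+N_i(a)\big)u_i(y).
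$$
Lemma 1(ii) implies
$$
g_{i,a}(y)\le g_{i,0}(y)+a(2\delta-x_i)\qquad(y\ge0), \tag{4}
$$
$$
(1-\theta)b\le n_i\le n_i(a)\le(1+\delta)n_i\le(1+\delta)b. \tag{5}
$$

Let $Z=\{y\in\mathbb R^q:g_{i,a}(y)\le0\text{ for all }i,a\}$. **The problem associated with the switches** is
$$
\text{minimize } y\ \text{ with respect to }\mathbb R^q_+\quad\text{subject to } y\in X:=Z\cap[0,2]^q .
$$

By (4), a point $y\ge0$ with $\langle b,y\rangle\ge2$ satisfies all the inequalities strictly. Hence any $y\ge0$ at which some $g_{i,a}$ is nonnegative lies in $[0,2]^q$ and has $u_j(y)\in[0,2]$ for all $j$.

The normals are positive, so truncating coordinates at $2$ shows that $\mathcal P=Z\cap\mathbb R^q_+$. For every admissible $\bar w$ and $\gamma$ we obtain
$$
P_0=\mathbb R^q_+\cap S\supseteq[0,2]^q,\qquad A=P_0\cap Z .
$$

### 3.2 Pure and Mixed Cuts

**Lemma 2** (Form of a cut). *The cut at step $k$ has the form $\sum_{i\in I}\lambda_ig_{i,a_i}\le0$. Here $\emptyset\ne I\subseteq\{1,\dots,m\}$, the weights $\lambda_i>0$ sum to $1$, and $g_{i,a_i}(y^k)=0$ for $i\in I$. Moreover $y^k>v^k$, and with $w=\sum_{i\in I}\lambda_in_i(a_i)$,*
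$$
h_k\|w\|_r=\sum_{i\in I}\lambda_ig_{i,a_i}(v^k),\qquad g_{i,a_i}(v^k)\ge(1-3\theta)h_kR_1\quad(i\in I). \tag{6}
$$

*Proof.* Let $y$ be the projection of $v^k$ onto $Z$. The set $Z$ is defined by a compact family of affine inequalities with a strictly feasible point. Its inner normal cone at $y$ is therefore generated by the active normals [10, Chapter D]. Thus the gradient of the norm at $y-v^k$ is a positive multiple of a convex combination $w$ of active normals.

Since $w>0$, (1) gives $y>v^k\ge0$. Some constraint is active at $y$, so $y\in X\subseteq A$. Hence $y=y^k$.

By Lemma 1(i), for each $i$ the active parameters form an interval, possibly empty, on which $B_i$ and $N_i$ are affine. A convex combination of active functions $g_{i,a}$ with the same $i$ is therefore another such function. This proves the form of the cut.

Finally, $g_{i,a_i}(v^k)=\langle n_i(a_i),y^k-v^k\rangle$. The equality in (6) follows from (1). The inequality follows because (5) gives $n_i(a_i)\ge\frac{1-\theta}{1+\delta}w$ and $\|w\|_r\ge(1-\theta)R_1$. ∎

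We fix one such representation for each cut. If $I=\{i\}$, the cut is *pure*, of *type* $i$ and with *parameter* $a_i$. Otherwise it is *mixed*.

**Lemma 3** (Initial steps). *The cut at step $0$ is $\frac1m\sum_ig_{i,0}\le0$. The cuts at steps $1,\dots,m$ are the pure cuts $g_{i,0}\le0$, in some order.*

*Proof.* We first show that $h_k>2q\delta$ forces $a_i=0$ for all $i\in I$. Put $\lambda_j=a_j=0$ for $j\notin I$. The $s$-coordinates of $w$ are less than $2$, and its $x_j$-coordinate is
$$
2+2\sum_i\lambda_iN_i(a_i)+\lambda_j\big(a_j-2N_j(a_j)\big).
$$
If some $a_i$ is positive, a largest coordinate of $w$ is thus an $x_j$ with $j\in I$ and $a_j>0$. By (1), $x_j(y^k)\ge h_k/q>2\delta$. Then (4) gives $g_{j,a_j}(y^k)<0$, a contradiction.

The only vertex of $P_0$ outside $A$ is $0$. By (2), $h_0\ge1/R_m\ge1/(2q)$. So $w\in\operatorname{conv}\{n_1,\dots,n_m\}$, and (6) gives $\|w\|_r=1/h_0\le R_m$. Hence $w$ is the average of the $n_i$.

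Now suppose that all later cuts before step $k$ have the form $g_{i,0}\le0$, and that the index $j$ is still missing. Put $c=1/(1-\theta/m)$. The point with $s_j=c$ and all other coordinates zero lies in $P_k$. By (2),
$$
h_kR_1\ge c\theta(1-1/m).
$$
In particular $h_k>2q\delta$, so all $a_i$ vanish.

If $I$ contained two indices $i\neq i'$, we could use $\frac12(n_i+n_{i'})\ge c(1-\theta/2)\frac1m\sum_jn_j$ and the first cut to get
$$
\tfrac12(g_{i,0}+g_{i',0})(v^k)\le c\theta\big(\tfrac12-\tfrac1m\big)<\tfrac12h_kR_1 .
$$
This contradicts (6). The cut is therefore pure, and it is new because $v^k$ violates it. ∎

**Lemma 4** (Packing). *For $0<\varepsilon<1$, the number of steps with $h_k\ge\varepsilon$ and a given index set $I$ is $O(\varepsilon^{-|I|/2})$.*

*Proof.* The derivative $B_i'$ is monotone and bounded. We can therefore partition $[0,\delta]$ into $O(\varepsilon^{-1/2})$ cells of type $i$, each of which is a point or an open interval on which both $a$ and $B_i'$ vary by at most $\sqrt\varepsilon/2$.

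Consider two of the steps, $k<k'$, with parameters $a_i$ and $a_i'$. Let $\lambda_i$ and $w$ belong to step $k$. The point $v^{k'}$ satisfies that cut, and $y^{k'}>v^{k'}$. Hence
$$
\sum_{i\in I}\lambda_ig_{i,a_i}(y^{k'})\le-\langle w,y^{k'}-v^{k'}\rangle\le-\varepsilon/2 .
$$

The concave function $\phi_i(a)=g_{i,a}(y^{k'})$ attains its maximum $0$ at $a_i'$. Since $N_i$ is concave, $\phi_i'$ varies no more than $B_i'$. So if $a_i$ and $a_i'$ lie in the same cell, then $\phi_i(a_i)\ge-\varepsilon/4$. This cannot hold for all $i\in I$. Distinct steps thus have distinct tuples of cells. ∎

### 3.3 Gaps and Decoupling

Fix a type $i$. For an interval $J\subseteq[0,\delta]$, the *chord* of a function is the affine function that agrees with it at the ends of $J$. Let $E_J$ be $B_i$ minus its chord, and let $F_J$ be $N_i$ minus its chord. We also use a special copy of $[0,\delta]$, the *root*, for which all chords are defined to be zero. Put
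$$
M_J=\max_JE_J,\qquad e_J=\max_{a\in J}\frac{E_J(a)}{\|n_i(a)\|_r}.
$$
If $e_J>0$, any maximizer in the definition of $e_J$ is a *split point* of $J$.

**Definition 2** (Gaps). The root is a *gap* of type $i$. If $J$ is a gap and $a$ is a split point of $J$, then the nondegenerate intervals into which $a$ divides $J$, with their ordinary chords, are gaps. They are called *children* of $J$.

**Lemma 5** (Split points). *The following hold for every $p$.*

*(i) The root splits at $\delta$. For a node $\eta>0$, the ordinary interval $[0,\eta]$ splits at $\eta/2$ and has $M_J=\eta^2/4$. An interval between consecutive nodes has $E_J=0$ unless it is a host.*

*(ii) A host splits at a point of its arc.*

*(iii) For $0<t\le T_i$, the interval $[\![-1,t]\!]$ splits at local coordinate $0$. For $0\le t<T_i$, the interval $[\![t,3]\!]$ splits at local coordinate $T_i$.*

*(iv) A gap contained in an arc, of length $\Delta$ in the coordinate $t$, has $M_J=\omega\sigma^4\Delta^2/8$. Its descendants of generation $d$ have length $2^{-d}\Delta(1+O(\sigma))$, uniformly in $d$.*

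*Proof.* Put $\zeta_i(a,r)=\partial_a\log\|n_i(a)\|_r$. This is a weighted average of the logarithmic derivatives of the coordinates of $n_i(a)$, so $0\le\zeta_i\le1/2$. Consequently $E_J/\|n_i(\cdot)\|_r$ increases strictly where $E_J'>M_J/2$ and decreases strictly where $E_J'<0$.

(i) For the root, $E_J'\ge\delta/4$ and $M_J=\delta^2$. For $[0,\eta]$, we have $E_J'\ge\eta/4-O(\eta^2)$ to the left of $\eta/2$, and $E_J'=-\eta/2+O(\eta^2)$ to the right. Also $E_J(\eta/2)=\eta^2/4$. The last assertion is immediate.

(ii) On a host, $E_J=D_i\le2\sigma^3$. Its slope is $\sigma^2$ to the left of the arc and negative to the right.

(iii) On $[\![-1,t]\!]$, the slope of $E_J$ is negative along the arc. To the left of the arc it is therefore the constant $M_J/\sigma>0$. On $[\![t,3]\!]$, the slope is at least $\sigma^2/4$ along the arc and negative afterwards, while $M_J\le2\sigma^3$.

(iv) On $[\![t^-,t^+]\!]$ we have $E_J=\frac12\omega\sigma^4(t-t^-)(t^+-t)$. A split point satisfies
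$$
\frac1{t-t^-}-\frac1{t^+-t}=\sigma\zeta_i,
$$
so $|t^-+t^+-2t|\le\sigma\Delta^2/8$. The children have length $\frac\Delta2(1+O(\sigma\Delta))$. Lengths decrease geometrically, so the relative errors along any branch sum to $O(\sigma)$. ∎

By Lemma 5(i), every gap either has nodes as endpoints or is contained in a host. It follows that, for every gap $J$ and $a\in J$,
$$
F_J(a)\ge\nu(a)E_J(a)\ge0,\qquad F_J(a)\ge\tfrac14\Big(E_J(a)-\sum_lK_{il}(a)\Big). \tag{7}
$$
Indeed, write $E_J(a)=E^L+E^K$ for the contributions of $L_i$ and $\sum_lK_{il}$. Only a switch whose host contains $a$ can contribute to $E^K$, so $F_J(a)=\frac14E^L+\nu(a)E^K$. Now use $E^L\ge0$ and $E^K\le\sum_lK_{il}(a)$.

The next lemma explains the term $-N_i(a)u_i(y)$ in (3). It makes the violation within a gap largest in the coordinate plane of $(s_i,x_i)$, which the mixed cuts do not reach.

**Lemma 6** (Decoupling). *Let $k\ge m+1$. For each $i$, the parameters of the pure cuts of type $i$ made before step $k$ divide $[0,\delta]$ into gaps, called current gaps. (If the only parameter so far is $0$, the current gap is the root.) Moreover:*

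*(i) Every current gap $J$ has $e_J\le h_k$.*

*(ii) If the cut at step $k$ is pure, its parameter is a split point of a current gap $J$ of the same type, and $h_k=e_J$.*

*(iii) If $i\in I$ and $J$ is a current gap of type $i$ containing $a_i$, then*
$$
(1-3\theta)h_kR_1\le E_J(a_i)-F_J(a_i)u_i(v^k). \tag{8}
$$
*In addition,*
$$
\|w\|_r\le\sum_{i\in I}\lambda_i\big(1-\nu(a_i)u_i(v^k)\big)\|n_i(a_i)\|_r . \tag{9}
$$

*(iv) If the cut is mixed, then*
$$
u_i(v^k)\ge\tfrac13,\qquad \lambda_i\nu(a_i)\le4(1-\lambda_i)\qquad(i\in I). \tag{10}
$$

*Proof.*

*Step 1 (Witnesses).* Let $J$ be a gap of type $i$, and let $c_0+c_1a$ be the chord of $B_i$ on $J$. Then $0\le c_0\le2\delta^2$ and $0\le c_1\le2\delta$. Define the *witness* $v_J$ by
$$
x_i=c_1,\qquad s_i=\frac{1+c_0-2c_1}{1-\theta}\in[\tfrac12,2],
$$
with all other coordinates zero. Then $v_J\in P_0$. For all $a\in[0,\delta]$ and $j\ne i$, (3) and (4) give
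$$
g_{i,a}(v_J)=B_i(a)-c_0-c_1a,\qquad g_{j,a}(v_J)\le-\theta s_i+2\delta^2\le-\theta/4 . \tag{11}
$$

We argue by induction on $k$, with the additional assertion that every mixed cut made after step $m$ holds at every witness. Lemma 3 starts the induction. It also shows that the cut at step $0$ is redundant from step $m+1$ on.

*Step 2 (Parts (i)–(iii)).* Let $J$ be current. By (11) and the concavity of $B_i$, its witness satisfies all earlier pure cuts. It satisfies the earlier mixed cuts by induction. Thus $v_J\in P_k$, and (2) gives (i).

The vertex $v^k$ satisfies the pure cuts at the two ends of $J$. Interpolating between them gives
$$
g_{i,a}(v^k)\le E_J(a)-F_J(a)u_i(v^k)\qquad(a\in J). \tag{12}
$$
For the root, (12) follows instead from $g_{i,0}(v^k)\le0$ and $x_i(v^k)\ge0$. Now (6) and (12) give (8). By (7) and (i), the right side of (12) is at most $(1-\nu(a)u_i(v^k))h_k\|n_i(a)\|_r$, and (9) follows.

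For a pure cut with parameter $a\in J$, we obtain
$$
h_k\|n_i(a)\|_r=g_{i,a}(v^k)\le E_J(a)\le e_J\|n_i(a)\|_r\le h_k\|n_i(a)\|_r .
$$
Equality holds throughout. This proves (ii), and shows that the current intervals at step $k+1$ are again gaps.

*Step 3 (Part (iv)).* Let the cut be mixed, and evaluate all coordinates at $v^k$. For $i\in I$ we have $g_{i,a_i}(v^k)>0\ge g_{i,0}(v^k)$. By (4), $x_i<2\delta$ and $g_{i,0}(v^k)\ge-2\delta^2$.

Take another $j\in I$. Since $g_{i,0}-g_{j,0}=\theta(s_i-s_j)$, we get $s_i\le s_j+\delta\le u_i+\delta$. Therefore
$$
1\le\langle n_i,v^k\rangle\le s_i+2x_i+u_i\le2u_i+5\delta,
$$
so $u_i\ge1/3$.

The normals are positive, so $\|w\|_r\ge\lambda_i\|n_i(a_i)\|_r$. Inserting this into (9) and using (5) gives $\lambda_i\nu(a_i)/3\le(1+\delta)(1-\lambda_i)$. This proves (10).

*Step 4 (Witnesses survive).* Let $v_J$ be any witness, of type $i$. If $i\notin I$, the mixed cut holds at $v_J$ by (11). If $i\in I$, then $g_{i,a_i}(v_J)\le2\delta a_i\le16\delta\,\nu(a_i)$. By (10) and (11),
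$$
\sum_{j\in I}\lambda_jg_{j,a_j}(v_J)\le(1-\lambda_i)(64\delta-\theta/4)<0 .
$$
This completes the induction. ∎

### 3.4 Tuning a Switch

As $\sigma\to0$, the points at which an arc inequality of type $i$ is active satisfy, in the limit,
$$
g_{i,0}(y)=0,\qquad x_i=2\delta-\tfrac\delta2u_i(y). \tag{13}
$$
Put
$$
\beta_0=1+\frac{\theta(1-4\delta)}{1-\theta},\qquad\beta_1=\frac{\theta(1-\delta)}{1-\theta},
$$
and define $U_j$ by $U_j=(1-1/j)(\beta_0-\beta_1U_j)$. Then $U_1=0$ and $1/3<U_2<\dots<U_m<\beta_0$.

**Lemma 7** (Intersections of sheets). *(i) If $y\ge0$ satisfies (13) up to errors $O(\sigma)$ for $j$ indices $i$, then $u_i(y)\ge U_j-O(\sigma)$ for these indices.*

*(ii) The equations (13) for $i=1,\dots,m$, with $s_0=0$, have a unique solution. At this solution $u_i=U_m$ and $s_i,x_i\in(0,2)$ for $1\le i\le m$.*

*Proof.* Equations (13) give $(1-\theta)s_i=1-4\delta-(1-\delta)u_i$, and hence
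$$
\langle b,y\rangle=1+\theta s_i=\beta_0-\beta_1u_i .
$$
In (i), the $j$ values $u_i$ therefore agree up to $O(\sigma)$. Since $y\ge0$, their sum is at least $(j-1)\langle b,y\rangle$. Thus $u_i\ge(1-1/j)(\beta_0-\beta_1u_i)-O(\sigma)$, which proves (i).

In (ii), the $u_i$ are equal and sum to exactly $(m-1)\langle b,y\rangle$. This forces
$$
u_i=U_m,\qquad x_i=2\delta-\tfrac\delta2U_m,\qquad s_i+2x_i=\frac{\beta_0-\beta_1U_m}{m}.
$$
These values solve the system and lie in the stated range. ∎

We next choose $\nu$ so that aggregating all $m$ sheets increases the distance to $A$, while aggregating fewer does not.

**Lemma 8** (Threshold). *For every $r\in(1,\infty)$ there is $\nu\in(0,1/4)$ such that*
$$
(1-\nu U_m)R_1>R_m,\qquad(1-\nu U_j)R_1<R_j\quad(2\le j<m). \tag{14}
$$

*Proof.* On $[0,U_m]$, define
$$
\psi(u)=1-\frac u{\beta_0-\beta_1u},\qquad
\Phi(u)=\|b\|_r^r-r\theta\int_0^1\big(1-\theta\tau\psi(u)\big)^{r-1}d\tau .
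$$
Since $\psi(U_j)=1/j$, we have $\Phi(U_j)=\|b\|_r^r+j\big((1-\theta/j)^r-1\big)=R_j^r$. For $0<\tau\le1$,
$$
1-\theta\tau\psi(u)=(1-\theta\tau)\frac{\beta_0+\beta_2u}{\beta_0-\beta_1u},\qquad
\beta_2=\frac{\theta\tau}{1-\theta\tau}-\beta_1\in(-\beta_1,\beta_1).
$$
The logarithm of this expression is strictly increasing in $u$, and its second derivative is
$$
\frac{\beta_1^2}{(\beta_0-\beta_1u)^2}-\frac{\beta_2^2}{(\beta_0+\beta_2u)^2}>0 .
$$
The integrand is therefore strictly increasing and strictly convex in $u$. So $\Phi$, and hence $\Phi^{1/r}$, is strictly decreasing and strictly concave.

It follows that the numbers $(1-R_j/R_1)/U_j$, for $2\le j\le m$, are positive and strictly increasing. The last is at most $3\theta$, because $R_m\ge(1-\theta)R_1$. Any $\nu$ slightly below it satisfies (14). ∎

From now on, constants in $O_*(\cdot)$ may also depend on $\delta$, on the data of the switch under discussion, and on the interval $W$ below. They do not depend on $\sigma$, on $r\in W$, or on the other switches.

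**Lemma 9** (A switch detects $p$). *Let $r_0$ belong to an open set $\Omega^*\subseteq(1,\infty)$. There are data $(\nu,\omega,\xi)$, an open interval $V$ and a compact interval $W$ with $r_0\in V\subset W\subset\Omega^*$, and a function $t^*:V\to(1/4,3/4)$, with the following properties. Inequalities (14) hold on $W$. For all sufficiently small scales $\sigma$ and every type $i$:*

*(i) if $r\notin W$, the host splits at an end of its arc;*

*(ii) if $r\in V$, every split point of the host has local coordinate $t^*(r)+O_*(\sigma)$.*

*Proof.* Put $\rho=N_i'/(1+N_i)$. Differentiation gives
$$
\zeta_i(a,r)=\rho+\frac{(2+a)^r}{\|n_i(a)\|_r^r}\left[\frac1{2+a}-\rho-\rho\Big(\frac{1-\theta}{2+a}\Big)^r\right].
$$
The number $2+a$ is a largest coordinate of $n_i(a)$, and some coordinates are smaller. The factor before the bracket is thus strictly increasing in $r$. The bracket is positive and nondecreasing in $r$. Hence $\zeta_i(a,\cdot)$ is strictly increasing.

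Let $\zeta(r)$ be the same expression with $(a,N_i,N_i')$ replaced by $(0,0,\delta/2)$. It is continuous, strictly increasing and independent of $i$, with values in $(0,1/2]$.

Choose $\nu$ by Lemma 8 at $r_0$. Choose $W=[r^-,r^+]\subset\Omega^*$ with $r_0$ in its interior, so that (14) holds on $W$. Take $\omega\in\{4^{-1},4^{-2},\dots\}$ so small that
$$
\zeta(r^-)\le\zeta(r_0)-3\omega,\qquad\zeta(r^+)\ge\zeta(r_0)+\omega .
$$
Finally, set
$$
\xi=\zeta(r_0)+\frac\omega2,\qquad t^*(r)=\frac{\xi-\zeta(r)}\omega,\qquad V=\{r:\tfrac14<t^*(r)<\tfrac34\}.
$$
Then $t^*(r^-)\ge7/2$ and $t^*(r^+)\le-1/2$, so $r_0\in V\subset W$.

By Lemma 5(ii), split points of the host lie on the arc. There, for $r\in W$, Lemma 1(ii) gives
$$
\partial_a\log\frac{D_i(a)}{\|n_i(a)\|_r}=\xi-\omega t-\zeta_i(a,r)+O(\sigma)=\omega\big(t^*(r)-t\big)+O_*(\sigma).
$$
This proves (ii). For small $\sigma$, the derivative is positive on the whole arc at $r=r^-$ and negative on the whole arc at $r=r^+$. By the monotonicity of $\zeta_i(a,\cdot)$, these signs persist for all $r\le r^-$ and all $r\ge r^+$, respectively. This proves (i). ∎

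## 4. Main Results

**Theorem 10** (Every open set of slow norms occurs). *Let $q\ge4$ and $m=\lfloor q/2\rfloor$, and let $\Omega\subseteq(1,\infty)$ be nonempty and open. There is a compact convex set $X\subset\mathbb R^q$ with nonempty interior that has the following property. For the problem of minimizing $y\in X$ with respect to $\mathbb R^q_+$, with any admissible slice, every run of the $\ell_p$ algorithm satisfies*
$$
h_k=\Theta(k^{-2/m})\quad\text{if }p\in\Omega,\qquad h_k=\Theta(k^{-2})\quad\text{if }p\in(1,\infty)\setminus\Omega .
$$
*The constants may depend on $X$ and $p$.*

*Proof.*

*Step 1: Choice of the switches.* Let $\Omega^*$ be the set of exponents conjugate to those in $\Omega$. Apply Lemma 9 at each of its points, and select countably many of the resulting intervals $V_l$ that cover $\Omega^*$. This fixes the data of the switches and the intervals $W_l\subset\Omega^*$.

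Choose the scales successively, with $\sigma_{l+1}\le\sigma_l/4$, so that the hosts are disjoint. Take each $\sigma_l$ small enough for Lemma 9 and for Steps 4–6 below. Those steps impose finitely many conditions on $\sigma_l$. They are uniform in $r\in V_l$, because (14) holds strictly on the compact set $W_l$, and they do not involve the other switches. Let $X$ be the associated set.

*Step 2: Bounds valid for all $p$.* Fix an arc. Before step $k$, at most $k$ pure cuts have been made. So the arc contains an interval of local length $1/(k+1)$ that lies in a single current gap $J$. By concavity,
$$
M_J\ge\frac{\omega\sigma^4}{8(k+1)^2}.
$$
Lemma 6(i) now gives $h_k\ge ck^{-2}$ for $k\geq m+1$, with $c>0$. In particular, the run is infinite.

Lemma 4 with $\varepsilon=h_k$ gives $k=O(h_k^{-m/2})$, that is, $h_k=O(k^{-2/m})$. By Lemma 6(i), every current gap with $e_J>0$ is eventually split.

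*Step 3: The case $p\notin\Omega$.* Here $r\notin W_l$ for all $l$. By Lemmas 5 and 9(i), every gap of type $i$ with $M_J>0$ is of one of two kinds.

- A *coarse* gap is the root, an interval $[0,\eta]$ with $\eta$ a node, a host, or one of the intervals $[\![0,3]\!]$ and $[\![-1,T_i]\!]$ in a host. The last three have $M_J\ge\sigma^3/4$. Since $K_{il}\le\sigma_l^4/2$, every coarse gap satisfies $\sum_lK_{il}\le M_J/2$ on $J$.
- A *fine* gap is a whole arc or one of its descendants. Since $\omega_l\sigma_l^4/\delta^4$ is a power of $4$ and $T_i^2=4^{i/m}$, Lemma 5(iv) gives
$$
\log_4\big(8M_J/\delta^4\big)\in\frac im+O(\delta)+\mathbb Z . \tag{15}
$$

Suppose that the cut at some step $k\ge m+1$ is mixed. For $i\in I$, let $J_i$ be a current gap of type $i$ containing $a_i$. By (8), Lemma 6(i) and (5),
$$
(1-3\theta)h_kR_1\le M_{J_i}\le(1+\delta)h_kR_1 . \tag{16}
$$
If $J_i$ were coarse, (7) and (10) would bound the right side of (8) by
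$$
\tfrac{11}{12}E_{J_i}(a_i)+\tfrac1{12}\sum_lK_{il}(a_i)\le\tfrac{23}{24}(1+\delta)h_kR_1 .
$$
This is impossible, since $\theta\le1/200$. So all $J_i$ are fine.

For distinct $i,j\in I$, (15) shows that $M_{J_i}$ and $M_{J_j}$ differ by a factor of at least $4^{1/m}(1-O(\delta))>1+1/m$. By (16), they differ by a factor of at most $1+4\theta<1+1/m$. This is a contradiction.

Thus only the cut at step $0$ is mixed. Lemma 4 with $|I|=1$ gives $h_k=O(k^{-2})$, and Step 2 gives the matching lower bound.

*Step 4: Test points for $p\in\Omega$.* Fix a switch with $r\in V_l$, and drop the index $l$. By Lemma 9(ii), the run splits its host, as a gap of type $i$, at a local coordinate
$$
t_i=t^*+O_*(\sigma)\in[\tfrac15,\tfrac45],\qquad t^*=t^*(r).
$$
By Lemma 5(iii), $[\![0,t_i]\!]$ later becomes a current gap. These $m$ gaps have almost the same length.

Let $\mathcal G_i(d)$ be the set of descendants of $[\![0,t_i]\!]$ of generation $d$ in the run whose midpoints have local coordinate at least $1/8$. Put $\Lambda_d=\omega\sigma^4(t^*)^24^{-d}/8$. By Lemma 5(iv), $|\mathcal G_i(d)|\ge2^d/4$ for large $d$. Each $J\in\mathcal G_i(d)$ has local length $2^{-d}t^*(1+O_*(\sigma))$. Since $n_i(a)=n_i+O(\sigma)$ on the host,
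$$
e_J=\frac{\Lambda_d}{R_1}\big(1+O_*(\sigma)\big). \tag{17}
$$

For $\mathbf J=(J_1,\dots,J_m)\in\prod_i\mathcal G_i(d)$, define the *test point* $y_{\mathbf J}$ by $s_0=0$ and the $2m$ equations
$$
g_{i,a}(y_{\mathbf J})=0\quad\text{at both ends $a$ of }J_i,\qquad i=1,\dots,m.
$$
For each $i$, keep one of the two equations and replace the other by their divided difference. By Lemma 1(ii), the resulting linear system is an $O(\sigma)$ perturbation of (13). By Lemma 7(ii), it has a unique solution. This solution lies in $[0,2]^q\subseteq P_0$ and has $u_i=U_m+O_*(\sigma)$.

Let $\bar t_i$ and $\Delta_i$ be the local midpoint and length of $J_i$. The function $a\mapsto g_{i,a}(y_{\mathbf J})$ is concave on $[0,\delta]$. On the arc it equals
$$
g_{i,a}(y_{\mathbf J})=\tfrac12\big(1-\nu u_i(y_{\mathbf J})\big)\,\omega\sigma^4\Big(\tfrac14\Delta_i^2-(t-\bar t_i)^2\Big). \tag{18}
$$
Applying (2) to the average of the $m$ midpoint inequalities gives
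$$
\operatorname{dist}(y_{\mathbf J},A)\ge\frac{(1-\nu U_m)\Lambda_d}{R_m}\big(1-O_*(\sigma)\big).
$$
Compare this with (17), using the first inequality in (14). For small $\sigma$ there is $\chi>0$, independent of $d$, such that $\varepsilon_d=\chi4^{-d}$ satisfies
$$
e_J<\varepsilon_d<\operatorname{dist}(y_{\mathbf J},A) \tag{19}
$$
for all these gaps and test points of generation $d$.

*Step 5: Test points require mixed cuts.* Let $k_d$ be the first $k$ with $h_k\le\varepsilon_d$. By (19), no test point of generation $d$ lies in $P_{k_d}$.

By (19) and Lemma 6(ii), no member of $\mathcal G_i(d)$ is split before step $k_d$. So no pure cut of type $i$ made before that step has its parameter in the interior of $J_i$. By concavity, $y_{\mathbf J}$ satisfies all these pure cuts. It satisfies $g_{i,0}\le0$ for all $i$, and hence also the cut at step $0$. Each test point must therefore violate a mixed cut made at a step $k$ with $m+1\le k<k_d$.

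*Step 6: A mixed cut removes boundedly many test points.* Let $d$ be large, and suppose that the mixed cut at a step $k\ge m+1$ satisfies
$$
\sum_{i\in I}\lambda_ig_{i,a_i}(y_{\mathbf J})>0 . \tag{20}
$$
Let $I'$ be the set of $i\in I$ for which $a_i$ lies on the arc of type $i$ of our switch, and put $j=|I'|$.

The midpoint $\bar t_i$ is at distance at least $1/8$ from both ends of the arc. By (18) and concavity, $g_{i,a}(y_{\mathbf J})\le\omega\sigma^44^{-d}$ for all $a$, and $g_{i,a}(y_{\mathbf J})\le-\omega\sigma^4/300$ off the arc. So (20) implies
$$
\sum_{i\in I\setminus I'}\lambda_i\le300\cdot4^{-d}\le\sigma
$$
for large $d$. Thus $j\ge1$. If $j=1$, then (10) gives $(1-\sigma)\nu\le4\sigma$, which is false for small $\sigma$. Hence $j\ge2$.

For $i\in I'$, the function $a\mapsto g_{i,a}(y^k)$ attains its maximum $0$ at $a_i$, an interior point of the host. By Lemma 1(ii), $y^k$ therefore satisfies (13) up to $O(\sigma)$ for these $i$. Also, (4) gives $g_{i,a_i}(v^k)\le2\delta a_i$, so $h_k=O(\sigma)$ by (6). Lemma 7(i), applied to $y^k$, now yields
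$$
u_i(v^k)\ge U_j-O(\sigma)\qquad(i\in I').
$$
Substituting this into (9), we obtain
$$
\Big\|\sum_{i\in I'}\lambda_in_i\Big\|_r\le(1-\nu U_j)R_1+O(\sigma). \tag{21}
$$
The left side is at least $(1-\sigma)R_j$. For small $\sigma$, (14) excludes $2\le j<m$. Hence $I'=I=\{1,\dots,m\}$.

Dropping the $i$-th term shows that the left side of (21) is at least $(1-\lambda_i)R_{m-1}$. Moreover $(1-\nu U_{m-1})R_1\le R_{m-1}$. This follows from (14) if $m>2$, and from $U_1=0$ if $m=2$. Since $R_{m-1}\le R_1$, we conclude that
$$
\lambda_i\ge\nu(U_m-U_{m-1})-O(\sigma)\ge\tfrac12\nu(U_m-U_{m-1})\qquad(1\le i\le m).
$$

With all weights bounded below, (18) and (20) force each $\bar t_i$ to lie within $O_*(2^{-d})$ of the local coordinate of $a_i$. Distinct members of $\mathcal G_i(d)$ have midpoints at least $2^{-d}/5$ apart. So (20) holds for only $O_*(1)$ tuples $\mathbf J$.

*Step 7: Counting.* There are at least $4^{-m}2^{md}$ tuples $\mathbf J$. By Steps 5 and 6, $k_d\ge c\,2^{md}$ for some $c>0$ and all large $d$. Equivalently, $h_k>\chi4^{-d}$ whenever $k<c\,2^{md}$. Taking the least such $d$ for a given large $k$ gives $h_k\ge c'k^{-2/m}$ with $c'>0$. Step 2 supplies the matching upper bound. ∎

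**Corollary 11** (Second-order cone problems). *Let $q\ge4$, and let $\Omega_0$ be a nonempty compact subset of an open set $\Omega\subseteq(1,\infty)$. The set $X$ can be chosen second-order cone representable, with $h_k=\Theta(k^{-2/m})$ for $p\in\Omega_0$ and $h_k=\Theta(k^{-2})$ for $p\notin\Omega$. If $\Omega_0$ is a single point, linear constraints and $m$ three-dimensional second-order cone constraints suffice.*

*Proof.* Finitely many intervals $V_l$ cover the conjugates of $\Omega_0$, and one suffices for a single point. Keep only these switches. Delete all positive nodes below the left end $\eta$ of the last host, so that $L$ is affine on $[0,\eta]$.

The slope of $L$ now drops by $2\eta$ at $\eta$, and the gap $[0,\eta]$ has $E_J=0$ and is never split. The rest of Section 3 and the proof of Theorem 10 are unchanged.

Off the arcs, the inequalities $g_{i,a}\le0$ reduce to finitely many linear ones. On an arc, they say that a quadratic $f(t)$, with coefficients affine in $y$, is nonnegative on $[0,T_i]$. By the S-lemma, this holds exactly when $f(t)-\mu\,t(T_i-t)$ is nonnegative on $\mathbb R$ for some $\mu\ge0$. That is a $2\times2$ semidefiniteness condition, and hence a three-dimensional second-order cone constraint. ∎

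We now show that no problem separates two norms more widely. For a run of the $\ell_p$ algorithm, write $k_p(\varepsilon)=\min\{k:h_k\le\varepsilon\}$.

**Theorem 12** (Comparison of two norms). *Consider any CVOP as in Section 2.1 with $q\ge2$, and any runs with $p,p'\in(1,\infty)$. There is a constant $C_0$, depending only on $q$, $A$ and $P_0$, such that*
$$
k_p(\varepsilon)\le C_0\Big(\log\frac1\varepsilon\Big)^{q+1}\Big(1+k_{p'}\Big(\frac\varepsilon{16q}\Big)\Big)^{\lfloor q/2\rfloor}\qquad(0<\varepsilon\le\tfrac12).
$$
*Consequently, the exponents $\alpha,\alpha'$ of the two runs satisfy $\alpha\ge\alpha'/\lfloor q/2\rfloor$. If $q\le3$, then $\alpha=\alpha'$.*

*Proof.*

*Step 1: A triangulated approximation.* After $k_{p'}(\varepsilon/(16q))$ steps, the second run has produced a polytope within $\ell_p$ distance $\varepsilon/16$ of $A$. Its number of facets $M$ exceeds that of $P_0$ by at most the number of steps. Moving the facets outward by small generic amounts gives a simple polytope $Q\supseteq A$ within distance $\varepsilon/8$ of $A$.

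By the upper bound theorem [15], a $q$-polytope with at most $M$ facets has $O(M^{\lfloor q/2\rfloor})$ vertices. The barycentric subdivision of $Q$ has $q!$ full-dimensional simplices per vertex, and so $O(M^{\lfloor q/2\rfloor})$ in total.

*Step 2: Separation.* In the first run, for $k<k_p(\varepsilon)$, put
$$
f_k(y)=\langle w^k,y-y^k\rangle+\varepsilon/8 .
$$
Then $f_k(y^k)=\varepsilon/8$. Since $\|w^k\|_r=1$, we have $0\le f_k\le\bar f$ on $Q$, where $\bar f$ is $1$ plus the $\ell_1$ diameter of $A$.

Suppose that $k<k'<k_p(\varepsilon)$ and $\|w^k-w^{k'}\|_r\le1/2$. Since $v^{k'}$ satisfies the cut made at step $k$,
$$
f_k(y^{k'})\ge\langle w^k,y^{k'}-v^{k'}\rangle\ge h_{k'}/2>\varepsilon/2 . \tag{22}
$$

*Step 3: Labels.* Partition the dual unit sphere into $O(1)$ cells of diameter at most $1/2$. Put $\mu_0=\varepsilon/(8(q+1)\bar f)$. Cover $[0,1]$ by the classes $[0,\mu_0]$ and $(2^j\mu_0,2^{j+1}\mu_0]$, $j\ge0$. Label step $k$ by the cell containing $w^k$, a simplex containing $y^k$, and the classes of the $q+1$ barycentric coordinates of $y^k$ in that simplex.

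If $k<k'$ had the same label, corresponding barycentric coordinates would satisfy $\mu'\le2\mu+\mu_0$. The affine function $f_k$ takes values in $[0,\bar f]$ at the vertices of the simplex, so
$$
f_k(y^{k'})\le2f_k(y^k)+(q+1)\mu_0\bar f=3\varepsilon/8 .
$$
This contradicts (22). The labels are therefore distinct, and counting them proves the inequality.

*Step 4: Exponents.* Let $0<\beta<\alpha'$. Then $k_{p'}(\varepsilon)$ is at most a constant multiple of $\varepsilon^{-1/\beta}$. The inequality just proved gives $\alpha\ge\beta/\lfloor q/2\rfloor$. Let $\beta\uparrow\alpha'$. For $q\le3$ we have $\lfloor q/2\rfloor=1$, and exchanging the two runs gives equality. ∎

**Remark 1** (Relation to the worst-case bound). Both rates in Theorem 10 are faster than $k^{2/(1-q)}$, so the upper bound of [1] is unaffected. All experiments in [1] have $q\le3$. Theorem 12 shows that the agreement of exponents observed there holds on every problem in those dimensions, with no smoothness assumption.

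**Remark 2** (Scope). Theorem 10 concerns the farthest-vertex rule with exact projections and the initialization of [5]. Its problems have nonsmooth Pareto fronts and very small, tuned parameters. It makes no claim about typical problems or moderate tolerances, and we report no numerical experiments.

## 5. Conclusion

With two or three objectives, all $\ell_p$ norms with $1<p<\infty$ give the same convergence exponent on each problem. With $q\ge4$ objectives, the exponents can differ by the factor $\lfloor q/2\rfloor$ and by no more. The slow values of $p$ can form any nonempty open set, so no $\ell_p$ norm is at least as fast as another on all problems.

We leave the following questions open.

1. Which functions of $p$ occur as the exponent of a fixed problem? Our examples take only the two values $2$ and $2/\lfloor q/2\rfloor$.
2. Can a separation between two norms persist for every initial polytope, or under small random perturbations of the selected vertex?
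3. Can a rule that changes $p$ during the run match the exponent of the best fixed $p$ on every problem? By Theorem 10, that value of $p$ may be unique and arbitrary, so separate runs on a predetermined countable list of values do not suffice.
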